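\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\m}{\mathfrak{m}}

\title[Local minimality under perturbations]{Local minimality under perturbations of arbitrary smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We characterize the local minima that survive every perturbation of class $C^s$ vanishing to order $r$ on a given closed set, for all $r\le s\le\infty$ and with no assumption on the function or the set. The criterion is a {\L}ojasiewicz inequality for gauges defined by finite linear programs. For $s=r$, the case studied by Ph\d{a}m, the gauge is the $r$th power of the distance to the set. For $s=r+1$, a $C^1$ manifold of least dimension containing the set also enters. We also correct Ph\d{a}m's theorem: for functions constant on the set, its gradient inequality is necessary for stability when $r=2,3$, but not for any $r\ge4$.
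\end{abstract}

\maketitle

\section{Introduction}

Suppose that a function $f$ on $\R^n$ has a local minimum at the origin, with $f(0)=0$, and that we know only its derivatives of order at most $r$ along a closed set $\Sigma\ni0$. When does this information guarantee the minimum? To make the question precise, let $\F^\Sigma_{r,s}$, for $r\le s\le\infty$, be the space of $C^s$ functions whose derivatives of orders $0,\dots,r$ vanish on $\Sigma$. We call $f$ \emph{stable} under a class of functions $\F$ if $f+g$ has a local minimum at $0$ for every $g\in\F$.

Ph\d{a}m \cite[Theorem~3.2]{Pham} considered the case where $s=r$, the function $f$ is $C^r$, and $\Sigma$ contains its critical points. Write $d_\Sigma$ for the distance to $\Sigma$. His theorem asserts that stability is equivalent to each of the inequalities
\begin{align}
f&\ge c\,d_\Sigma^{\,r},\label{growth}\\
d_\Sigma\|\nabla f\|+|f|&\ge c\,d_\Sigma^{\,r},\label{kuo}\\
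\|\nabla f\|&\ge c\,d_\Sigma^{\,r-1}\label{gradient}
\end{align}
near $0$, for some $c>0$, and also to \eqref{gradient} restricted to a horn $\{|f|\le w\,d_\Sigma^{\,r}\}$. For smoother perturbations, a comparison of $f$ with powers of $d_\Sigma$ no longer settles the question.

\begin{example}
For both of the following functions on $\R^2$, the lower limit of $f/d_\Sigma^4$ at the origin is $1$.

(i) Let $f=x^4$ and $\Sigma=\{x=0\}$. The perturbation $-2x^4$ shows that $f$ is not stable under $\F^\Sigma_{3,s}$ for any $s$.

(ii) Let $f=x^2y^2$ and $\Sigma=\{xy=0\}$. Then $f$ is stable under $\F^\Sigma_{3,4}$, and even under $\F^\Sigma_{2,4}$. It is not stable under $\F^\Sigma_{3,3}$ or $\F^\Sigma_{1,4}$. See Corollaries~\ref{cor:r} and~\ref{cor:cone}.
\end{example}

We solve the stability problem for all $r$ and $s$, all closed sets $\Sigma$, and all functions $f\colon\R^n\to\R\cup\{\infty\}$; in particular, constraints are allowed. More generally, Theorem~\ref{thm:main} and Corollary~\ref{cor:infty} characterize stability under any closed ideal of $C^s(\R^n)$ whose members vanish at $0$. The criterion is \eqref{growth} with $d_\Sigma^{\,r}$ replaced by gauges computed from boundedly many points of $\Sigma$ at a time. For $s=r$ it is exactly \eqref{growth}. For $s=r+1$ it becomes
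\[
f\ge c\,d_\Sigma^{\,r+1}\quad\text{and}\quad d_M^{\,r+1}=o(f),
\]
where $M$ is a $C^1$ manifold of least dimension containing $\Sigma$ near $0$. For finite $s$ and semialgebraic data, the criterion makes stability decidable.

The gradient inequality \eqref{gradient} has to be removed from the list in \cite{Pham}. For every $r\ge4$ we give a stable polynomial that violates it, although its critical set and its set of minimizers both equal the line $\Sigma$. This threshold is sharp: if $r=2$ or $3$ and $f$ vanishes on $\Sigma$, then stability does imply \eqref{gradient} (Theorem~\ref{thm:gradient}). The case $r=2$ rests on a result of Rebjock and Boumal \cite{RB}.

For $\Sigma=\{0\}$, the detection of extrema by jets is a classical subject; see \cite{Barone,Cushing}. Conditions \eqref{kuo} and \eqref{gradient} come from the theory of sufficiency of jets \cite{BL,Kuiper,Kuo69,Kuo72}, extended to non-isolated singularities in \cite{BK,MRS,Xu}. The closest of these works is that of Bekka and Koike \cite{BK}. They characterize $V$-sufficiency of relative $r$-jets in the class $C^r$ by \eqref{kuo}, and give a sufficient condition in the class $C^{r+1}$. Lipschitz perturbations of sharp minima are studied in \cite{DC}. Our main tool is Fefferman's solution of the Whitney extension problem \cite{Fefferman}, which builds on \cite{BMP,Glaeser,Whitney34}, and our gauges are modelled on the convex sets of jets used in that theory.

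Section~\ref{sec:prelim} collects the tools. The characterization and its explicit forms are proved in Section~\ref{sec:main}, and Section~\ref{sec:gradient} treats \eqref{gradient}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}
We write $\B_\delta(x)$ for a closed Euclidean ball, $\B_\delta:=\B_\delta(0)$, and $d_A(x):=\mathrm{dist}(x,A)$. As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. For functions defined near $0$, the relation $\varphi=o(\psi)$ means that for every $\epsilon>0$ we have $|\varphi|\le\epsilon\psi$ on some neighbourhood of $0$. The relation $\varphi\asymp\psi$ means that, near $0$, each function is bounded by a constant multiple of the other.

The algebra $C^s(\R^n)$, $1\le s\le\infty$, carries the Fr\'echet topology given by the seminorms
\[
\|g\|_{j,K}:=\max_{|\alpha|\le j}\sup_K|\partial^\alpha g|\qquad(j\le s\text{ finite},\ K\text{ compact}).
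\]
We put $\|g\|_j:=\|g\|_{j,\R^n}\in[0,\infty]$. For finite $s$, let $\PP_s$ be the space of polynomials of degree at most $s$, and let $T^sg(z)\in\PP_s$ be the Taylor polynomial of $g$ at $z$, constant term included. A function $g$ is \emph{$r$-flat} on a set if $T^rg(z)\equiv0$ at each point $z$ of that set.

Stability depends only on germs at $0$. By using cut-off functions, we therefore lose nothing in working with closed sets and globally defined perturbations.

\subsection{Subdifferentials}
For a lower semicontinuous function $f\colon\R^n\to\R\cup\{\infty\}$, let $\partial f$ be its limiting subdifferential \cite{RW} and put
\[
\m_f(x):=\inf\{\|v\|\mid v\in\partial f(x)\}.
\]
If $f$ is $C^1$, then $\m_f=\|\nabla f\|$. The next lemma is a standard use of Ekeland's argument \cite{Ekeland} in the theory of error bounds; compare \cite{CM,Pham}.

\begin{lemma}\label{lem:ekeland}
Let $f$ be lower semicontinuous with a local minimum at $0$ and $f(0)=0$. For every closed set $A\ni0$ and every $p\ge1$,
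\[
\liminf_{x\to0,\ x\notin A}\frac{f(x)}{d_A(x)^p}
=\liminf_{x\to0,\ x\notin A}\max\left\{\frac{f(x)}{d_A(x)^p},\ \frac{\m_f(x)}{p\,d_A(x)^{p-1}}\right\}.
\]
\end{lemma}

\begin{proof}
The inequality $\le$ is clear. Fix a ball $\B_\delta$ on which $f\ge0$, put $\psi:=f^{1/p}$ there, and let $b>0$ be such that $b^p$ exceeds the left side. There are points $x$ arbitrarily close to $0$ with $\psi(x)<b\,d_A(x)$. For such a point, let $y$ minimize $\psi+b\|\cdot-x\|$ on $\B_\delta$. Then
\[
\psi(y)+b\|y-x\|<b\,d_A(x).
\]
Hence $\|y\|<2\|x\|$ and $\psi(y)<b\,d_A(y)$; in particular $y\notin A$. For $y'$ near $y$ we have $\psi(y')\ge\psi(y)-b\|y'-y\|$. The convexity of $t\mapsto t^p$ gives
\[
f(y')\ge f(y)-L\|y'-y\|,\qquad L:=p\,b^pd_A(y)^{p-1}.
\]
Fermat's rule and the sum rule \cite[10.1 and 10.10]{RW} yield $\m_f(y)\le L$. Thus the maximum on the right side is at most $b^p$ at $y$.
\end{proof}

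\subsection{Extension of jets}
Fix an integer $s\ge1$. A family $(P_z)_{z\in S}$ in $\PP_s$, where $S\subset\R^n$, is called \emph{$\lambda$-compatible} if
\[
|\partial^\alpha(P_y-P_z)(z)|\le\lambda\|y-z\|^{s-|\alpha|}
\]
for all distinct $y,z\in S$ and all $|\alpha|\le s$. By Taylor's formula, for every $g\in C^s(\R^n)$ and every ball $B$, the family $(T^sg(z))_{z\in B}$ is $\lambda$-compatible with
\begin{equation}\label{taylor}
\lambda=C(n,s)\max_{|\alpha|=s}\ \sup_{y,z\in B}|\partial^\alpha g(y)-\partial^\alpha g(z)|.
\end{equation}

\begin{lemma}[Whitney's spectral theorem \cite{Whitney48}]\label{lem:spectral}
Let $\F$ be a closed ideal of $C^s(\R^n)$ and let $g\in C^s(\R^n)$. If for every $z\in\R^n$ there is $h\in\F$ with $T^sh(z)=T^sg(z)$, then $g\in\F$.
\end{lemma}

The ring of $s$-jets at $z$ is $\PP_s$ with the product $(P,Q)\mapsto T^s(PQ)(z)$. A \emph{bundle} $H$ over a closed set $E$ assigns to each $z\in E$ a coset $H(z)$ of an ideal of this ring. A \emph{section} of $H$ is a function $g\in C^s(\R^n)$ with $T^sg(z)\in H(z)$ for all $z\in E$.

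Given an integer $k\ge1$, the \emph{Glaeser refinement} of $H$ retains those $P\in H(z)$ with the following property. For each $\epsilon>0$ there is $\delta>0$ such that every set $S$ with $z\in S\subset E\cap\B_\delta(z)$ and $\#S\le k+1$ carries an $\epsilon$-compatible family $P_y\in H(y)$, $y\in S$, with $P_z=P$. We call $H$ \emph{refined} if it equals its Glaeser refinement.

\begin{lemma}[Fefferman \cite{Fefferman}]\label{lem:fefferman}
There are constants $k$ and $C$, depending only on $n$ and $s$, with the following properties.
\begin{enumerate}[{\rm (a)}]
\item The Glaeser refinement of a bundle of ideals is a bundle of ideals with the same sections. After $2\dim\PP_s+1$ refinements one obtains a refined bundle.
\item A refined bundle $H$ over a compact set $E$ has a section.
\item Suppose in {\rm (b)} that every $S\subset E$ with $\#S\le k$ carries a $1$-compatible family $P_z\in H(z)$ such that $|\partial^\alpha P_z(z)|\le1$ for $z\in S$ and $|\alpha|\le s$. Then $H$ has a section $g$ with $\|g\|_s\le C$.
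\end{enumerate}
\end{lemma}

Parts (b) and (c) are Theorems~2 and~3 of \cite{Fefferman}. The stabilization in (a) goes back to \cite{BMP,Glaeser}; since refinement is a local operation, it holds over any closed set. From now on $k$ denotes the constant of this lemma.

\section{The main result and its corollaries}\label{sec:main}

In this section $f\colon\R^n\to\R\cup\{\infty\}$ is any function with $f(0)=0$. Unless stated otherwise, $s\ge1$ is finite and $\F$ is a closed ideal of $C^s(\R^n)$ whose common zero set $\Sigma$ contains $0$. Put
\[
I(z):=\{T^sg(z)\mid g\in\F\}.
\]
This is an ideal of the ring of $s$-jets at $z$, equal to $\PP_s$ if $z\notin\Sigma$. The principal example is $\F=\F^\Sigma_{r,s}$ with $0\le r\le s$. In that case the spaces $I(z)$ are obtained from $\Sigma$ in finitely many steps.

\begin{lemma}\label{lem:jets}
If $\F=\F^\Sigma_{r,s}$, then $(I(z))_{z\in\Sigma}$ results from $2\dim\PP_s+1$ Glaeser refinements of the bundle with fibres $\{P\in\PP_s\mid T^rP(z)\equiv0\}$, $z\in\Sigma$.
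\end{lemma}

\begin{proof}
Let $J$ be the resulting bundle. By Lemma~\ref{lem:fefferman}(a), it is refined and its sections are the members of $\F$. Hence $I(z)\subset J(z)$. Given $P\in J(z)$, restrict $J$ to $\Sigma\cap\B_1(z)$ and replace its fibre at $z$ by $\{P\}$. The new bundle is still refined, so it has a section. Multiply this section by a smooth function supported in $\B_1(z)$ and equal to $1$ near $z$. The product belongs to $\F$ and shows that $P\in I(z)$.
\end{proof}

\begin{definition}[gauges]\label{def:gauge}
Let $P\in I(0)$ and $x\notin\Sigma$. A \emph{test set} for $x$ is a set $S$ with
\[
0\in S\subset\Sigma\cap\B_{2\|x\|}\quad\text{and}\quad\#S\le k+1.
\]
A family $(P_z)_{z\in S\cup\{x\}}$ in $\PP_s$ is \emph{$P$-feasible} if it is $1$-compatible, $P_0=P$, and $P_z\in I(z)$ for all $z\in S$. We define
\[
\rho_P(x):=\inf_S\ \sup\{P_x(x)\mid(P_z)_{z\in S\cup\{x\}}\text{ is $P$-feasible}\},
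\]
where $S$ runs over the test sets for $x$. On $\Sigma$ we put $\rho_P:=0$. When $P$ is the zero polynomial, we write $\rho$ for $\rho_P$.
\end{definition}

Each supremum above is the value of a linear program whose size is bounded in terms of $n$ and $s$. In the next lemma, $C$ denotes constants depending only on $n$ and $s$.

\begin{lemma}\label{lem:gauge}
The gauges have the following properties.
\begin{enumerate}[{\rm (a)}]
\item $d_\Sigma(x)^s\le\rho(x)\le\|x\|^s$. If $\F\subset\F^\Sigma_{r,s}$, then $\rho=d_\Sigma^{\,r}$ when $s=r$, and $\rho(x)\le C\,d_\Sigma(x)^{r+1}\|x\|^{s-r-1}$ when $s>r$.
\item If $g\in\F$ and $P=T^sg(0)$, then $\rho_P=g+\rho+o(\rho)$.
\item If $g\in\F$, $T^sg(0)\equiv0$ and $\|g\|_s<\infty$, then $|g|\le C\|g\|_s\,\rho$.
\item For every $x\in\B_{1/2}\setminus\Sigma$ there is $g_x\in\F$, supported in $\B_{\|x\|/2}(x)$, with $g_x(x)=\rho(x)$ and $\|g_x\|_s\le C$.
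\end{enumerate}
\end{lemma}

\begin{proof}
On $\Sigma$ there is nothing to prove, so let $x\notin\Sigma$.

(a) For any test set $S$, the family given by $P_z=0$ on $S$ and $P_x\equiv d_\Sigma(x)^s$ is $0$-feasible. This gives the lower bound. Compatibility of $P_x$ with $P_0=0$ gives $\rho(x)\le\|x\|^s$.

Now let $\F\subset\F^\Sigma_{r,s}$ and let $z$ be a point of $\Sigma$ nearest to $x$. Then $\{0,z\}$ is a test set, and its $0$-feasible families satisfy
\[
P_x(x)\le P_z(x)+d_\Sigma(x)^s.
\]
If $s=r$, then $P_z=0$. If $s>r$, then $\partial^\alpha P_z(z)$ vanishes for $|\alpha|\le r$ and has modulus at most $(2\|x\|)^{s-|\alpha|}$ for $r<|\alpha|\le s$. Expanding $P_z$ at $z$ and using $d_\Sigma(x)\le\|x\|$ gives the stated bound.

(b) Fix $\epsilon\in(0,1)$. By \eqref{taylor}, the Taylor polynomials of $g$ are $\epsilon$-compatible on $\B_{2\|x\|}$ when $x$ is close to $0$. Fix a test set for such an $x$. If $(Q_z)$ is $0$-feasible, then $(T^sg(z)+(1-\epsilon)Q_z)$ is $P$-feasible. If $(P_z)$ is $P$-feasible, then $((P_z-T^sg(z))/(1+\epsilon))$ is $0$-feasible. Taking suprema and then infima, we get
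\[
g(x)+(1-\epsilon)\rho(x)\le\rho_P(x)\le g(x)+(1+\epsilon)\rho(x).
\]

(c) We may assume $g\ne0$. By \eqref{taylor}, the Taylor polynomials of $\pm g/(C\|g\|_s)$ form $0$-feasible families for every test set.

(d) On the compact set $E:=(\Sigma\cap\B_{2\|x\|})\cup\{x\}$ define a bundle by
\[
H(0):=\{0\},\qquad H(x):=\{Q\in\PP_s\mid Q(x)=\rho(x)\},
\]
and $H(z):=I(z)$ at all other points. This bundle is refined. Indeed, $x$ is isolated in $E$; at $0$ we may use zero polynomials; and at any other point we may use the Taylor polynomials of a member of $\F$, on a small ball avoiding $0$ and $x$.

Every subset of $E$ with at most $k$ points lies in $S\cup\{x\}$ for some test set $S$. The $0$-feasible families on $S\cup\{x\}$ form a compact convex set containing the zero family, and the maximum of $P_x(x)$ over this set is at least $\rho(x)$. Hence one of these families has $P_x(x)=\rho(x)$. Compatibility with $P_0=0$ and the inclusion $E\subset\B_1$ give $|\partial^\alpha P_z(z)|\le1$ for all its members.

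By Lemma~\ref{lem:fefferman}(c), $H$ has a section $G$ with $\|G\|_s\le C$. Since $T^sG(0)\equiv0$, we have $|\partial^\alpha G(y)|\le C\|y\|^{s-|\alpha|}$ for $|\alpha|\le s$. Fix a smooth function $\chi$ supported in $\B_{1/2}$ with $\chi(0)=1$, and put
\[
g_x(y):=\chi\Big(\frac{y-x}{\|x\|}\Big)G(y).
\]
Then $g_x(x)=\rho(x)$, and Leibniz's rule gives $\|g_x\|_s\le C$. Since the spaces $I(z)$ are ideals, $T^sg_x(z)\in I(z)$ for all $z\in\R^n$. So $g_x\in\F$ by Lemma~\ref{lem:spectral}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $g_1,\dots,g_N\in\F$ be such that the polynomials $Q_i:=T^sg_i(0)$ span $I(0)$. The following conditions are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $f$ is stable under $\F$.
\item There is $c>0$ such that, for each $P\in I(0)$,
\[
f(x)\ge c\,\rho_P(x)
\]
on a neighbourhood of $0$, which may depend on $P$.
\item There is $c>0$ with $f\ge c\rho$ near $0$, and $\rho_{Q_i}-\rho=o(f)$ for $i=1,\dots,N$.
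\item There is $c>0$ with $f\ge c\rho$ near $0$, and $g_i=o(f)$ for $i=1,\dots,N$.
\end{enumerate}
If they hold, then $g=o(f)$ for all $g\in\F$. Moreover, there are $\eta,\delta>0$ such that $f+h\ge f/2\ge0$ on $\B_\delta$ for all $h\in\F$ with $\|h\|_s\le\eta$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (iv): Taking $g=0$ shows that $f\ge0$ near $0$. For $g\in\F$ and $\epsilon>0$, the perturbations $\pm g/\epsilon$ give $|g|\le\epsilon f$ near $0$. Thus $g=o(f)$ for all $g\in\F$.

Suppose that $f\ge c\rho$ fails in every neighbourhood of $0$, for every $c>0$. Then we can choose points $x_j\in\B_{1/2}$ with
\[
0\le f(x_j)<2^{-j}\rho(x_j)\quad\text{and}\quad\|x_{j+1}\|<\tfrac14\|x_j\|.
\]
They lie outside $\Sigma$, and the functions $g_{x_j}$ of Lemma~\ref{lem:gauge}(d) have disjoint supports. The series
\[
g:=-\sum_{j\ge1}2^{-j}g_{x_j}
\]
converges in $C^s(\R^n)$, so $g\in\F$. But $(f+g)(x_j)=f(x_j)-2^{-j}\rho(x_j)<0$ for all $j$, contrary to (i).

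(iii) $\Leftrightarrow$ (iv): If $f\ge c\rho$ near $0$, then $\rho_{Q_i}-\rho-g_i=o(f)$ by Lemma~\ref{lem:gauge}(b).

(iv) $\Rightarrow$ (ii): Any $P\in I(0)$ is the Taylor polynomial of a linear combination $g$ of the $g_i$, and $g=o(f)$. By Lemma~\ref{lem:gauge}(b),
\[
\rho_P\le|g|+2\rho\le(1+2/c)f\quad\text{near }0.
\]
The constant does not depend on $P$.

(ii) $\Rightarrow$ (i): Given $g\in\F$, take $P:=-T^sg(0)/c$. By Lemma~\ref{lem:gauge}(b), we have $f\ge c\rho_P\ge-g+c\rho/2$ near $0$. Hence $f+g\ge0=(f+g)(0)$ there.

It remains to prove the last assertion. After multiplication by a cut-off function, the $g_i$ have compact support. Every $h\in\F$ with $\|h\|_s\le1$ can then be written as $\sum a_ig_i+h_0$, where $T^sh_0(0)\equiv0$ and the numbers $|a_i|$ and $\|h_0\|_s$ are bounded independently of $h$. By (iv) and Lemma~\ref{lem:gauge}(c), there are $C',\delta>0$ such that $|h|\le C'f$ on $\B_\delta$ for all these $h$. Take $\eta:=1/(2C')$.
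\end{proof}

The case of infinitely differentiable perturbations reduces to the theorem.

\begin{corollary}\label{cor:infty}
Let $\F$ be a closed ideal of $C^\infty(\R^n)$ whose members vanish at $0$, and let $\F_s$ be its closure in $C^s(\R^n)$. Then $f$ is stable under $\F$ if and only if the conditions of Theorem~\ref{thm:main} hold for $\F_s$ for some finite $s$, or equivalently for all large finite $s$. The spaces $I(z)$ of $\F_s$ are $\{T^sg(z)\mid g\in\F\}$.
\end{corollary}

\begin{proof}
Since $C^\infty(\R^n)$ is dense in $C^s(\R^n)$, the space $\F_s$ is a closed ideal. It has the same $s$-jets as $\F$, because subspaces of $\PP_s$ are closed. As $\F\subset\F_{s+1}\subset\F_s$, we need only show that stability under $\F$ implies stability under some $\F_s$.

If $f$ is stable under $\F$, then the closed, convex and symmetric sets
\[
A_j:=\{g\in\F\mid|g|\le f\text{ on }\B_{1/j}\}
\]
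cover the Fr\'echet space $\F$. By Baire's theorem, some $A_j$ is a neighbourhood of zero. So there are $s\ge1$, a compact set $K$ and $\eta>0$ such that $|h|\le f$ on $\B_{1/j}$ whenever $h\in\F$ and $\|h\|_{s,K}<\eta$. By approximation, the same holds for $h\in\F_s$.

Given $g\in\F_s$, choose $g'\in\F$ with $\|2g-g'\|_{s,K}<\eta$. Near $0$ we have $|g'|\le f$ and $|2g-g'|\le f$. Hence $|g|\le f$ near $0$.
\end{proof}

For $s=r$ we recover the valid part of \cite[Theorem~3.2]{Pham}, without differentiability of $f$ and without any condition on its critical points.

\begin{corollary}\label{cor:r}
Let $r\ge1$. The function $f$ is stable under $\F^\Sigma_{r,r}$ if and only if \eqref{growth} holds near $0$ for some $c>0$. If $f$ is lower semicontinuous with a local minimum at $0$, this is also equivalent to each of the following conditions.
\begin{enumerate}[{\rm (i)}]
\item For some $c>0$, $d_\Sigma\,\m_f+f\ge c\,d_\Sigma^{\,r}$ at all points near $0$ outside $\Sigma$.
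\item For some $c,w>0$, $\m_f\ge c\,d_\Sigma^{\,r-1}$ at all points near $0$ outside $\Sigma$ where $f\le w\,d_\Sigma^{\,r}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $I(0)=\{0\}$ and $\rho=d_\Sigma^{\,r}$, so the first assertion is Theorem~\ref{thm:main}. Each of (i) and (ii) says that the right side in Lemma~\ref{lem:ekeland} is positive for $A=\Sigma$ and $p=r$.
\end{proof}

For $s=r+1$ the criterion has a geometric form. A \emph{$C^1$ hull} of $\Sigma$ is an embedded $C^1$ submanifold of $\R^n$ of least dimension among those containing $\Sigma\cap U$ for some neighbourhood $U$ of $0$. Such manifolds were studied by Glaeser \cite{Glaeser}. One always exists, since $\R^n$ is a candidate.

\begin{theorem}\label{thm:hull}
Let $r\ge0$ and let $M$ be any $C^1$ hull of $\Sigma$. The following conditions are equivalent.
\begin{enumerate}[{\rm (i)}]
\item $f$ is stable under $\F^\Sigma_{r,r+1}$.
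\item There is $c>0$ with $f\ge c\,d_\Sigma^{\,r+1}$ near $0$, and $d_M^{\,r+1}=o(f)$.
\end{enumerate}
If $f$ is lower semicontinuous with a local minimum at $0$, they are also equivalent to the pair of conditions
\begin{gather*}
\liminf_{x\to0,\ x\notin\Sigma}\frac{d_\Sigma(x)\,\m_f(x)+f(x)}{d_\Sigma(x)^{r+1}}>0,\\
\liminf_{x\to0,\ x\notin M}\frac{d_M(x)\,\m_f(x)+f(x)}{d_M(x)^{r+1}}=\infty.
\end{gather*}
\end{theorem}

\begin{proof}
Put $\F:=\F^\Sigma_{r,r+1}$ and $q:=n-\dim M$. Near $0$ write $M=u^{-1}(0)$, where $u$ is a $C^1$ submersion into $\R^q$. Then $\|u\|\asymp d_M$, and $\pi:=Du(0)$ has kernel $T_0M$. If $q=0$, then $u$, $\pi$ and $d_M$ vanish near $0$. Let $\mathcal Q$ be the space of homogeneous polynomials of degree $r+1$ on $\R^q$.

\emph{Step 1. Every $P\in I(0)$ equals $Q\circ\pi$ for some $Q\in\mathcal Q$.}
Write $P=T^{r+1}g(0)$ with $g\in\F$. Then $P$ is homogeneous of degree $r+1$. For $|\alpha|=r$, the function $\partial^\alpha g$ is $C^1$ and vanishes on $\Sigma$. Its differential at $0$ vanishes on $T_0M$. Otherwise $M\cap\{\partial^\alpha g=0\}$ would be, near $0$, a $C^1$ manifold of smaller dimension containing $\Sigma$. Hence $\partial^\alpha\partial_vP=0$ for all $v\in T_0M$ and $|\alpha|=r$. Since $\partial_vP$ is homogeneous of degree $r$, it is zero. So $P$ factors through $\pi$.

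\emph{Step 2. If $Q\in\mathcal Q$, then $Q\circ\pi\in I(0)$.}
For small $\delta$ and $z\in\Sigma\cap\B_\delta$ put $R_z:=Q\circ T^1u(z)\in\PP_{r+1}$. As $u(z)=0$, this polynomial is $r$-flat at $z$. Let $y,z\in\Sigma\cap\B_\delta$ and $t:=\|y-z\|>0$. On $\B_t(z)$, the affine maps $T^1u(y)$ and $T^1u(z)$ are $O(t)$ and differ by $o(t)$, uniformly as $t\to0$. Thus $R_y-R_z$ is $o(t^{r+1})$ on that ball. Rescaling to the unit ball and using the equivalence of norms on $\PP_{r+1}$, we get
\[
\partial^\alpha(R_y-R_z)(z)=o(t^{r+1-|\alpha|})\qquad(|\alpha|\le r+1),
\]
uniformly as $t\to0$. These are the hypotheses of Whitney's extension theorem \cite{Whitney34}, which is Lemma~\ref{lem:fefferman}(b) for one-point fibres. So the $R_z$ are the Taylor polynomials of a $C^{r+1}$ function. After a cut-off we obtain $g\in\F$ with $T^{r+1}g(0)=R_0=Q\circ\pi$.

\emph{Step 3. If $g\in\F$ and $T^{r+1}g(0)=Q\circ\pi$, then $g=Q\circ u+o(d_\Sigma^{\,r+1})$.}
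Let $z$ be a point of $\Sigma$ nearest to $x$, so that $\|z\|\le2\|x\|$. Apply Taylor's formula at $z$, and use the continuity of $D^{r+1}g$ and $Du$ at $0$. As $x\to0$, this gives
\[
g(x)=Q(\pi(x-z))+o(d_\Sigma(x)^{r+1}),\qquad u(x)=\pi(x-z)+o(d_\Sigma(x)).
\]
The claim follows from the homogeneity of $Q$.

By Lemma~\ref{lem:gauge}(a), $\rho\asymp d_\Sigma^{\,r+1}$. The three steps show that condition (iv) of Theorem~\ref{thm:main} holds exactly when $f\ge c\,d_\Sigma^{\,r+1}$ near $0$ for some $c>0$ and $Q\circ u=o(f)$ for all $Q\in\mathcal Q$. The second requirement is equivalent to $\|u\|^{r+1}=o(f)$, as one sees by taking powers of the coordinates for $Q$. This proves (i) $\Leftrightarrow$ (ii). The last assertion is Lemma~\ref{lem:ekeland} with $p=r+1$, applied to $\Sigma$ and to the closure of $M$.
\end{proof}

\begin{remark}
Suppose that no $C^1$ hypersurface contains $\Sigma$ near $0$. Then $d_M=0$ near $0$, and stability under $\F^\Sigma_{r+1,r+1}$ already implies stability under $\F^\Sigma_{r,r+1}$. For such sets, the highest order of flatness required of the perturbations in \cite{Pham} is superfluous. At the other extreme, if $\Sigma$ is a $C^1$ manifold, the criterion is $d_\Sigma^{\,r+1}=o(f)$.
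\end{remark}

For cones that are smooth away from the vertex, the criterion is explicit for every $s$.

\begin{corollary}\label{cor:cone}
Let $\Sigma$ be a closed cone such that $\Sigma\setminus\{0\}$ is a $C^\infty$ submanifold, and let $r<s<\infty$. Then $f$ is stable under $\F^\Sigma_{r,s}$ if and only if both of the following hold:
\begin{enumerate}[{\rm (i)}]
\item $f(x)\ge c\,d_\Sigma(x)^{r+1}\|x\|^{s-r-1}$ near $0$, for some $c>0$;
\item $P=o(f)$ for every $P\in\PP_s$ that is $r$-flat on $\Sigma$.
\end{enumerate}
It is stable under $\F^\Sigma_{r,\infty}$ if and only if {\rm (i)} and {\rm (ii)} hold for some finite $s>r$.
\end{corollary}

\begin{proof}
Let $\F$ be any closed ideal of $C^s(\R^n)$ with $\F^\Sigma_{r,\infty}\subset\F\subset\F^\Sigma_{r,s}$. By Corollary~\ref{cor:infty}, it suffices to show that (i) and (ii) characterize stability under $\F$.

Using local equations of $\Sigma$ and compactness, choose finitely many smooth functions $h_i$ that vanish on $\Sigma$, have compact support in $\R^n\setminus\{0\}$, and satisfy $\max_i|h_i|\ge d_\Sigma$ on the unit sphere. For $0<t\le1$, the functions $t^sh_i(\cdot/t)^{r+1}$ belong to $\F$, vanish near $0$, and are uniformly bounded in $\|\cdot\|_s$. Lemma~\ref{lem:gauge}(c) with $t=\|x\|$, together with Lemma~\ref{lem:gauge}(a), gives
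\[
\rho(x)\asymp d_\Sigma(x)^{r+1}\|x\|^{s-r-1}.
\]

Let $g\in\F$, $P=T^sg(0)$ and $|\alpha|\le r$. The function $\partial^\alpha g$ vanishes on every ray of $\Sigma$. Hence so does its Taylor polynomial of order $s-|\alpha|$ at $0$, which is $\partial^\alpha P$. Therefore $I(0)$ consists exactly of the polynomials in $\PP_s$ that are $r$-flat on $\Sigma$. These belong to $\F$, so we may take a basis of $I(0)$ for the $g_i$ in Theorem~\ref{thm:main}(iv).
\end{proof}

\begin{example}
Let $\Sigma$ be a finite union of lines through $0$ in $\R^3$, and let $f(x)=\|x\|^p$ for an integer $p$ with $r<p\le s$. The homogeneous components of a polynomial that is $r$-flat on $\Sigma$ are again $r$-flat on $\Sigma$. So $f$ is stable under $\F^\Sigma_{r,s}$ if and only if no projective plane curve of degree at most $p$ has multiplicity at least $r+1$ at all the points defined by the lines. This is the interpolation problem behind Nagata's conjecture \cite{Nagata}, and it explains why the polynomial space $I(0)$ appears in the general criterion.
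\end{example}

Although stability refers to an infinite-dimensional space of perturbations, Theorem~\ref{thm:main} expresses it through finitely many real variables.

\begin{corollary}
Fix $n$ and $r\le s<\infty$. There is an algorithm which, given a closed semialgebraic set $\Sigma\ni0$ and a semialgebraic function $f$ with $f(0)=0$, both defined over $\mathbb Q$, decides whether $f$ is stable under $\F^\Sigma_{r,s}$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:jets}, the relation $P\in I(z)$ is given by an explicit first-order formula over the ordered field $\R$. By Definition~\ref{def:gauge}, so is the relation $f(x)\ge c\rho_P(x)$. Thus Theorem~\ref{thm:main}(ii) is a first-order sentence, and such sentences are decidable \cite{Tarski}.
\end{proof}

\section{The gradient inequality}\label{sec:gradient}

We return to the setting of \cite{Pham}: $s=r$, and $f$ is $C^r$ near $0$ with a local minimum there and $f(0)=0$. Inequality \eqref{gradient} implies \eqref{kuo}, so it is sufficient for stability. For $\Sigma=\{0\}$ the two inequalities are equivalent, by the Bochnak--{\L}ojasiewicz inequality \cite{BL}. For general $\Sigma$, and without the minimality assumption, they were separated in \cite{BK}. We show that they differ at local minima too.

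\begin{theorem}\label{thm:gradient}
Let $r\ge2$.
\begin{enumerate}[{\rm (i)}]
\item Suppose that $r\le3$, that $f$ is $C^r$ near $0$ and vanishes on $\Sigma$, and that $f$ is stable under $\F^\Sigma_{r,r}$. Then near $0$ the set $\Sigma$ is a $C^{r-1}$ manifold with $T_0\Sigma=\ker\nabla^2f(0)$, and $\|\nabla f\|\ge c\,d_\Sigma$ for some $c>0$. In particular, \eqref{gradient} holds.
\item Let $r\ge4$ and $\Sigma=\{x=0\}\subset\R^2$. The polynomial
\[
f(x,y)=x^2(x-y^2)^2+y^{2r-8}x^2(3x^2-8xy^2+6y^4)
\]
is nonnegative, and its zero set and critical set both equal $\Sigma$. It is stable under $\F^\Sigma_{r,r}$ and does not satisfy \eqref{gradient}.
\item Let $\Sigma=\{x=0\}\subset\R^2$. The polynomial $f(x,y)=(x-y^2)^2+y^{2r}$ has no critical point other than $0$, is stable under $\F^\Sigma_{r,r}$, and does not satisfy \eqref{gradient}. Thus the vanishing of $f$ on $\Sigma$ is needed in {\rm (i)}.
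\end{enumerate}
\end{theorem}

In view of Corollary~\ref{cor:r}, the case $r=2$ of (i) is contained in \cite{RB}. The proof below begins with the usual Lyapunov--Schmidt reduction, which is applied to analytic functions in \cite{AH,Feehan} to obtain related Morse--Bott criteria.

\begin{proof}
(i) By Corollary~\ref{cor:r}, $f\ge c\,d_\Sigma^{\,r}$ near $0$. Choose orthogonal coordinates $(u,v)$ with $\ker\nabla^2f(0)=\{u=0\}$. Then $\nabla^2_{uu}f(0)$ is positive definite. Near $0$, the equation $\nabla_uf=0$ therefore defines a $C^{r-1}$ graph $u=\varphi(v)$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Moreover, for some $c'>0$,
\begin{equation}\label{normal}
\|\nabla_uf(u,v)\|\ge c'\|u-\varphi(v)\|.
\end{equation}

Put $h(v):=f(\varphi(v),v)\ge0$. Since $\nabla h(v)=\nabla_vf(\varphi(v),v)$, the function $h$ is $C^r$ and $T^2h(0)\equiv0$. If $r=3$, its cubic term also vanishes, because $h\ge0$. So $T^rh(0)\equiv0$ in both cases.

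Near $0$, the set $\Sigma$ equals $f^{-1}(0)$ and consists of critical points. It is thus the graph of $\varphi$ over $Z:=h^{-1}(0)$. Consequently $h\ge c\,d_Z^{\,r}$ near $0$, and so $d_Z(v)=o(\|v\|)$. It suffices to show that $Z$ is a neighbourhood of $0$, since the assertions then follow from \eqref{normal}.

Suppose it is not. Choose radii $R_j\to0$ such that $d_Z(v)\le\|v\|/(4j)$ on $\B_{R_j}$, and choose points $a_j\in\B_{R_j/4}\setminus Z$. Let $v_j$ maximize $d_Z(v)-\|v-a_j\|/j$ on $\B_{R_j}$, and put $t_j:=d_Z(v_j)$. Comparison with $a_j$ gives
\[
\|v_j-a_j\|<jt_j\le R_j/4.
\]
Hence $t_j>0$ and $\B_{jt_j}(v_j)\subset\B_{R_j}$. By maximality,
\begin{equation}\label{net}
d_Z(v)\le t_j+\|v-v_j\|/j\le2t_j\quad\text{for }v\in\B_{jt_j}(v_j).
\end{equation}

Consider the functions $h_j(w):=t_j^{-r}h(v_j+t_jw)$ on $\B_j$. They are nonnegative, $h_j(0)\ge c$, and their derivatives of order $r$ tend uniformly to zero. By \eqref{net}, for each fixed $w$ and all large $j$, the function $h_j$ has a zero in $\B_2(w)$.

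Let $m_j\ge c$ be the largest modulus of a coefficient of $T^{r-1}h_j(0)$. Along a subsequence, $T^{r-1}h_j(0)/m_j$ converges to a nonzero polynomial $p$ of degree at most $r-1\le2$. By Taylor's formula, $h_j/m_j\to p$ uniformly on compact sets. So $p\ge0$, and $p$ has a zero in every closed ball of radius $2$. This is impossible, because the zeros of a nonzero nonnegative polynomial of degree at most $2$ lie in a proper affine subspace.

(ii) Let $A$ and $B$ be the two summands of $f$. We have
\[
3x^2-8xy^2+6y^4=6\big(y^2-\tfrac23x\big)^2+\tfrac13x^2,
\]
so $A,B\ge0$. If $y^2\le|x|/2$, then $A\ge x^4/4$. Otherwise $B\ge(|x|/2)^{r-4}x^4/3$. Hence $f^{-1}(0)=\Sigma$ and \eqref{growth} holds near $0$. By Corollary~\ref{cor:r}, $f$ is stable.

By weighted homogeneity,
\[
2x\,\partial_xf+y\,\partial_yf=8A+2rB>0\quad\text{for }x\ne0,
\]
so the critical set is $\Sigma$. Next, $\partial_xB=12y^{2r-8}x(x-y^2)^2$, and therefore $\partial_xf$ vanishes on the parabola $x=y^2$. Differentiating the identity $f(y^2,y)=y^{2r}$, we obtain
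\begin{equation}\label{parabola}
\|\nabla f(y^2,y)\|=2r|y|^{2r-1},\quad\text{whereas}\quad d_\Sigma(y^2,y)^{r-1}=|y|^{2r-2}.
\end{equation}
Thus \eqref{gradient} fails.

(iii) The origin is clearly the only critical point. Near it,
\[
|x|^r\le2^{r-1}\big(|x-y^2|^r+y^{2r}\big)\le2^{r-1}f(x,y),
\]
so $f$ is stable by Corollary~\ref{cor:r}. The identities \eqref{parabola} hold for this function too.
\end{proof}

\begin{remark}
(i) The polynomials in Theorem~\ref{thm:gradient}(ii) and (iii) satisfy all the hypotheses of \cite[Theorem~3.2]{Pham}, so the implication from stability to \eqref{gradient} stated there is false. The perturbation used in its proof is a sum of bumps on very small balls. It is shown to be $o(\|x\|^r)$, but its derivatives are not estimated, and it need not be $C^r$. The necessity of \eqref{growth} and \eqref{kuo} is deduced in \cite{Pham} from that implication; Corollary~\ref{cor:r} gives an independent proof.

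(ii) The displayed definition of the Taylor polynomial in \cite{Pham} omits the constant term, although Lemma~3.1 there requires perturbations to vanish on $\Sigma$. The counterexamples hold under either reading, because a function whose gradient vanishes on a line is constant on that line.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AH}
T.~Amdeberhan and T.~H. H\`a.
\newblock Optimal {\L}ojasiewicz--Simon exponents and the intrinsic singularities of analytic functionals.
\newblock arXiv:2609.29918, 2026.

\bibitem{Barone}
A.~Barone-Netto.
\newblock Jet-detectable extrema.
\newblock {\em Proc. Amer. Math. Soc.}, 92:604--608, 1984.

\bibitem{BK}
K.~Bekka and S.~Koike.
\newblock Characterisations of $V$-sufficiency and $C^0$-sufficiency of relative jets.
\newblock {\em Hokkaido Math. J.}, 53(1):1--50, 2024.

\bibitem{BMP}
E.~Bierstone, P.~D. Milman, and W.~Paw{\l}ucki.
\newblock Differentiable functions defined in closed sets. A problem of Whitney.
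\newblock {\em Invent. Math.}, 151:329--352, 2003.

\bibitem{BL}
J.~Bochnak and S.~{\L}ojasiewicz.
\newblock A converse of the Kuiper--Kuo theorem.
\newblock In {\em Proceedings of Liverpool Singularities Symposium, I}, volume 192 of {\em Lecture Notes in Math.}, pages 254--261. Springer, Berlin, 1971.

\bibitem{CM}
J.-N. Corvellec and V.~V. Motreanu.
\newblock Nonlinear error bounds for lower semicontinuous functions on metric spaces.
\newblock {\em Math. Program.}, 114:291--319, 2008.

\bibitem{Cushing}
J.~M. Cushing.
\newblock Extremal tests for scalar functions of several real variables at degenerate critical points.
\newblock {\em Aequationes Math.}, 13:89--96, 1975.

\bibitem{DC}
A.~Dom\'inguez Corella.
\newblock On the geometry of sharp minima.
\newblock arXiv:2605.24766, 2026.

\bibitem{Ekeland}
I.~Ekeland.
\newblock On the variational principle.
\newblock {\em J. Math. Anal. Appl.}, 47:324--353, 1974.

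\bibitem{Feehan}
P.~M.~N. Feehan.
\newblock On the Morse--Bott property of analytic functions on Banach spaces with {\L}ojasiewicz exponent one half.
\newblock arXiv:1803.11319, 2018.

\bibitem{Fefferman}
C.~Fefferman.
\newblock Whitney's extension problem for $C^m$.
\newblock {\em Ann. of Math.}, 164:313--359, 2006.

\bibitem{Glaeser}
G.~Glaeser.
\newblock \'Etude de quelques alg\`ebres tayloriennes.
\newblock {\em J. Analyse Math.}, 6:1--124, 1958.

\bibitem{Kuiper}
N.~H. Kuiper.
\newblock $C^1$-equivalence of functions near isolated critical points.
\newblock In {\em Symposium on Infinite Dimensional Topology}, volume~69 of {\em Ann. of Math. Studies}. Princeton Univ. Press, 1972.

\bibitem{Kuo69}
T.-C. Kuo.
\newblock On $C^0$-sufficiency of jets of potential functions.
\newblock {\em Topology}, 8:167--171, 1969.

\bibitem{Kuo72}
T.-C. Kuo.
\newblock Characterizations of $V$-sufficiency of jets.
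\newblock {\em Topology}, 11:115--131, 1972.

\bibitem{MRS}
P.~Migus, T.~Rodak, and S.~Spodzieja.
\newblock Finite determinacy of non-isolated singularities.
\newblock {\em Ann. Polon. Math.}, 117:197--206, 2016.

\bibitem{Nagata}
M.~Nagata.
\newblock On the 14-th problem of Hilbert.
\newblock {\em Amer. J. Math.}, 81:766--772, 1959.

\bibitem{Pham}
T.~S. Ph\d{a}m.
\newblock The local minimality of differentiable functions.
\newblock arXiv:2602.13965, February 2026.

\bibitem{RB}
Q.~Rebjock and N.~Boumal.
\newblock Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions.
\newblock arXiv:2303.00096, 2023.

\bibitem{RW}
R.~T. Rockafellar and R.~Wets.
\newblock {\em Variational Analysis}, volume 317 of {\em Grundlehren Math. Wiss.}
\newblock Springer, Berlin, 1998.

\bibitem{Tarski}
A.~Tarski.
\newblock {\em A Decision Method for Elementary Algebra and Geometry}.
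\newblock Univ. of California Press, Berkeley, second edition, 1951.

\bibitem{Whitney34}
H.~Whitney.
\newblock Analytic extensions of differentiable functions defined in closed sets.
\newblock {\em Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem{Whitney48}
H.~Whitney.
\newblock On ideals of differentiable functions.
\newblock {\em Amer. J. Math.}, 70:635--658, 1948.

\bibitem{Xu}
X.~Xu.
\newblock $C^0$-sufficiency, Kuiper--Kuo and Thom conditions for non-isolated singularity.
\newblock {\em Acta Math. Sinica}, 23:1251--1256, 2007.

\end{thebibliography}
\end{document}
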